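\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\IC}{\mathbb C}
\newcommand{\br}{\mathbf r}
\newcommand{\bd}{\mathbf d}
\newcommand{\bka}{\boldsymbol\kappa}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Inverse scattering below the resolution threshold]
{Compressive Inverse Scattering below the Resolution Threshold:
Born Scatterers and Covering Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The imaging of $s$ Born scatterers on a lattice by single-input-single-output
(SISO) measurements is analyzed when the probes cannot reach a full cell of the
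reciprocal lattice. The classical bound on the amplification of noise is
$\exp(Cs)$. It is shown that, away from borderline cases, the worst-case
amplification lies between $\exp(cs^{1/k})$ and $\exp(Cs^{1/k}\ln 2s)$, where
$k$ is the least codimension of a translated subtorus missed by the data. This
is a Tur\'an--Nazarov inequality with the optimal power of $s$ in every
dimension. As the frequency grows, $k$ jumps at the covering minima of the
Ewald ball.

For square and cubic lattices the logarithm is removed. In the plane the
amplification has order $\exp(\Theta(\sqrt s))$ at all frequencies strictly
between the resolution threshold and $1/\sqrt2$ times that threshold.

Finally, a random sampling scheme is given which attains the general upper
bound, for all targets at once, with a number of shots linear in $s$ up to
logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction}

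Let a plane wave $u^{\rm i}(\br)=e^{i\omega\br\cdot\bd}$ in $\R^d$, $d\ge2$,
illuminate point scatterers of strengths $\nu_j$ placed at $s$ sites $\br_j$ of
a lattice $\cL$. In the Born approximation the amplitude scattered into the
direction $\hat\br$ is
\begin{equation}\label{born}
A(\hat\br,\bd,\omega)=\frac{\omega^2}{4\pi}\sum_{j=1}^s\nu_j
e^{i\bka\cdot\br_j},\qquad \bka=\omega(\bd-\hat\br).
\end{equation}
A SISO shot records \eqref{born} for one scattering vector $\bka$. Probes of
frequency at most $\omega$ reach the Ewald ball $|\bka|\le2\omega$.

For the square lattice of spacing $\ell$, Fannjiang \cite{F} ties the incident
angle, the sampling angle and the frequency together so that $\bka$ is uniformly
distributed over one cell of the reciprocal lattice. The sensing matrix is then
a random Fourier matrix, and all sparse targets are recovered with bounded
amplification of noise. Two things must fit for this to work. The cell must lie
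in the Ewald disc, which is the resolution condition
$\omega\ell\ge\pi/\sqrt2$. The sampled square must also be aligned with the
cell, although it is suggested in \cite{F}, with numerical support, that the
alignment is immaterial.

We ask what is lost when the fit fails. \emph{How does the amplification of
noise depend on the shape of the part of the cell that can be measured?}

One might expect a loss exponential in $s$ as soon as an open set is missed.
That is what happens on the line. It is also the worst-case bound given by the
Tur\'an--Nazarov inequality \cite{Na} and its multivariate versions
\cite{FM,GMZ}. In super-resolution theory, too, the worst-case exponent is
linear in the number of clustered sources \cite{Do,DN,Li,DB}. The stable
recovery of off-grid scatterers in \cite{APS} assumes that they are separated.

The answer turns out to depend on which \emph{flats}, that is, translates of
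subtori of the reciprocal cell, the data avoid. If the largest avoided flat has
codimension $k$, then, borderline cases aside, the amplification $\Gamma_s$
obeys
\begin{equation}\label{law}
cs^{1/k}\le\ln\Gamma_s\le Cs^{1/k}\ln 2s .
\end{equation}
The volume of the measured set does not enter the exponent. No assumption is
made on the arrangement of the scatterers within the lattice, and the constants
do not depend on the size of the imaging domain. In the setting of \cite{F} we
find
\[
\ln\Gamma_s\asymp s\quad\Big(\omega\ell<\frac\pi2\Big),\qquad
\ln\Gamma_s\asymp\sqrt s\quad\Big(\frac\pi2<\omega\ell<\frac\pi{\sqrt2}\Big),
\]
and every misaligned square gives $\ln\Gamma_s\asymp\sqrt s$. In three
dimensions there is a further regime with $\ln\Gamma_s\asymp s^{1/3}$.

Two earlier results are closest to \eqref{law}. Jaming's uncertainty principle
\cite{Ja} has a $d$-th root in the exponent. It is the Euclidean counterpart of
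the case in which the missing data form one bounded hole. Cohen \cite{Co}
proved that a nonzero function on $\Z_N^2$ whose Fourier transform is supported
in the discretization of a closed set containing no line has at least $cN^2$
nonzero values. Li and Zhang \cite{LZ} have extended his multiplier
construction to higher dimensions. Cohen's statement has the geometry of our
case $d=k=2$, but it concerns exact vanishing and does not bound a condition
number. Our main task is to obtain such a bound. The price of our method is that
it is arithmetic, and so it needs the scatterers to lie on a lattice.

In Section \ref{sec:pt} we set up the problem and construct the unstable
targets. In Section \ref{sec:gen} we prove \eqref{law} and locate the
frequencies at which $k$ changes. In Section \ref{sec:cub} we remove the
logarithm for square and cubic lattices. In Section \ref{sec:rand} we show that
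nearly linearly many random shots suffice. Section \ref{sec:con} discusses what
remains open.

\section{Point scatterers}\label{sec:pt}

Write $\cL=B\Z^d$ with $B$ invertible, $\T^d=\R^d/\Z^d$ and
$e(t)=e^{2\pi it}$. Let $X_q$ be the strength of the scatterer at $Bq$, and let
$\|X\|_0$ count the nonzero entries of $X$. After division by $\omega^2/4\pi$,
the datum \eqref{born} is a value of
\begin{equation}\label{f}
f(x)=\sum_{q\in\Z^d}X_q\,e(q\cdot x),\qquad x=\frac{B^T\bka}{2\pi}\in\T^d .
\end{equation}
Let the available scattering vectors form a nonempty bounded open set $K$, and
let $U\subset\T^d$ be its image. Since $\|X\|_2=\|f\|_{L^2(\T^d)}$, the
amplification of noise is measured by
\[
\Gamma_s=\Gamma_s(U)=\sup_{0<\|X\|_0\le s}
\frac{\|f\|_{L^2(\T^d)}}{\|f\|_{L^2(U)}} .
\]
Unless stated otherwise, $c$ and $C$ denote positive constants depending only
on $U$. We keep two examples in mind.

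\medskip
\noindent{\bf The Ewald ball.} Here $K=\{|\bka|<2\omega\}$. It is reached by
back-scattering at frequencies up to $\omega$, or by all pairs of directions at
the single frequency $\omega$. These are the geometries of Schemes I and II of
\cite{F}. For $\cL=\ell\Z^d$, the set $U$ is the image of the ball of radius
$\omega\ell/\pi$ about the origin.

\medskip
\noindent{\bf The offset scheme.} Let $\cL=\ell\Z^2$ and
$\Omega\ell=\pi/\sqrt2$. Given a point of $(-1,1)^2$ with polar coordinates
$(\rho,\phi)$, the design of \cite{F} chooses the incident angle $\theta$, the
sampling angle $\tilde\theta$ and the frequency so that
\[
\theta+\tilde\theta=2\phi+\eta\pi,\qquad
\sqrt2\,\omega\sin\frac{\theta-\tilde\theta}2=\Omega\rho ,
\]
where $\eta$ is a fixed offset. Then
$x=\frac\rho2\big(-\sin(\phi+\frac{\eta\pi}2),\cos(\phi+\frac{\eta\pi}2)\big)$.
Hence $U$ is the image of the square $(-\frac12,\frac12)^2$ rotated through
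$(\eta+1)\pi/2$.

\medskip
A subgroup $\Lambda\subset\Z^d$ is \emph{primitive} if it contains every
integer point of its linear span. It determines the subtorus
\[
H_\Lambda=\{x\in\T^d: e(v\cdot x)=1\text{ for all }v\in\Lambda\}.
\]
The Fourier coefficients of the Haar probability measure $\sigma_\Lambda$ of
$H_\Lambda$ equal $1$ on $\Lambda$ and $0$ elsewhere. A \emph{flat of
codimension $k$} is a translate of some $H_\Lambda$ with $\rank\Lambda=k$. In
$\T^2$ the flats are the whole torus, the closed geodesics and the points.

A flat that is not measured can hide a target.

\begin{lemma}\label{lem:low}
Suppose that $\overline U$ misses a flat of codimension $k$. For every $s\ge1$
there is a target with $0<\|X\|_0\le s$, supported in a set of diameter at most
$Cs^{1/k}$, such that
\[
\|X\|_2\ge c\,e^{cs^{1/k}}\sup_U|f| .
\]
\end{lemma}

\begin{proof}
Let the flat be $x_0+H_\Lambda$ and let $v_1,\dots,v_k$ be a basis of
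$\Lambda$. The function
\[
F(x)=\prod_{i=1}^k\frac{1+e(v_i\cdot(x-x_0))}2
\]
has modulus less than $1$ off the flat, so $a=\max_{\overline U}|F|<1$. Take
$f=F^p$ with $p=\lfloor s^{1/k}\rfloor-1$. It has at most $s$ terms and
$f(x_0)=1$. Therefore $\|X\|_2\ge s^{-1/2}$, while $\sup_U|f|\le a^p$.
\end{proof}

\section{General lattices}\label{sec:gen}

We now show that missed flats are essentially the only source of instability.
Fix $1\le k\le d$ and assume
\begin{equation}\tag{G$_k$}\label{G}
U\text{ meets every flat of codimension less than }k .
\end{equation}
It is enough to check codimension $k-1$. For $d=k=2$ this is the geometric
control condition familiar from the damped wave equation \cite{RT}.

The plan is to restrict $f$ to a grid of mesh $1/N$ with $N\asymp s^{1/k}$. The
entries of the sensing matrix are then roots of unity. We find a Galois
conjugate of this matrix which has nearly full rank for an elementary reason,
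and deduce that the original matrix has few very small singular values. On the
other hand, the translates of a single $f$ that is very small on $U$ would
produce many.

We begin with a family of weights.

\begin{lemma}\label{lem:w}
There are a compact set $V\subset U$ and a constant $C_0$ with the following
property. For each primitive $\Lambda$ of rank less than $k$ there is a smooth
function $w_\Lambda$ supported in $V$ such that
\begin{equation}\label{w}
\hat w_\Lambda(0)=1,\qquad
\hat w_\Lambda=0\ \text{ on }\Lambda\setminus\{0\},\qquad
|\hat w_\Lambda(v)|\le\frac{C_0}{(1+|v|)^{d+1}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le\psi_1\le\psi_2\le\dots$ be smooth functions, compactly supported in
$U$, which converge pointwise to the indicator of $U$. We claim that for some
$i$ we have $\psi_i*\sigma_\Lambda\ge1/i$ on $\T^d$ for all the subgroups
$\Lambda$ in question.

If not, choose $\Lambda_i$ and $x_i$ with
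$\psi_i*\sigma_{\Lambda_i}(x_i)<1/i$. Along a subsequence, $x_i\to x$ and the
indicators of the $\Lambda_i$ converge pointwise to the indicator of a set
$\Lambda$. This set is a primitive subgroup. Its rank is less than $k$, because
each of its finite subsets eventually lies in $\Lambda_i$. The Fourier
coefficients of $\sigma_{\Lambda_i}$ converge, so
$\sigma_{\Lambda_i}\to\sigma_\Lambda$ weakly. For every fixed $j$ we obtain
\[
\psi_j*\sigma_\Lambda(x)=\lim_i\psi_j*\sigma_{\Lambda_i}(x_i)=0 .
\]
Thus $U\cap(x+H_\Lambda)$ is a relatively open null set, and hence empty. This
contradicts \eqref{G} and proves the claim.

For that $i$ let $V$ be the support of $\psi_i$ and put
$w_\Lambda=\psi_i/(\psi_i*\sigma_\Lambda)$. The denominator is invariant under
$H_\Lambda$, so $w_\Lambda*\sigma_\Lambda=1$. This gives the first two
properties. Each derivative of the denominator is bounded by the supremum of the
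same derivative of $\psi_i$. So the derivatives of $w_\Lambda$ are bounded
uniformly in $\Lambda$, which gives the third.
\end{proof}

Fix a power of two $L\ge2$ such that
\[
W=V+[0,1/L]^d\subset U .
\]
Properties \eqref{w} survive translation of $w_\Lambda$. Everything proved
below for $V$ and $W$ therefore holds, with the same constants, after a common
translation of these sets.

From now on $N\ge2$ is a power of two. Let $\Z_N=\Z/N\Z$ and
$G_N=(N^{-1}\Z/\Z)^d\subset\T^d$. The characters of $G_N$ are indexed by
$\Z_N^d$. For $S\subset\Z_N^d$ define
\[
\Phi_S=\big[e(q\cdot x)\big]_{x\in V\cap G_N,\ q\in S}.
\]
This is a submatrix of the Fourier matrix of $G_N$, so its norm is at most
$N^{d/2}$. With $\zeta=e(1/N)$, the $N/2$ automorphisms of $\mathbb Q(\zeta)$
are $\zeta\mapsto\zeta^t$ for odd $t\in\Z_N$. They carry $\Phi_S$ to
$\Phi_{tS}$ entry by entry.

The exponent $1/k$ comes from the following count.

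\begin{lemma}\label{lem:count}
Let $v_1,\dots,v_k\in\Z^d$ be linearly independent, and let $D$ be the absolute
value of a nonzero $k\times k$ minor of $[v_1,\dots,v_k]$. For every
$S\subset\Z_N^d$,
\[
\#\{(q,u)\in S\times\Z_N:\ q+uv_i\in S,\ i=1,\dots,k\}\le D|S|^{1+1/k}.
\]
\end{lemma}

\begin{proof}
Define $\chi:\Z_N^k\to\Z_N^d$ by $\chi(y)=\sum y_iv_i$, and let $h$ be the
order of its kernel. The square submatrix with determinant $\pm D$ acts on
$\Z_N^k$ with a cokernel, and hence a kernel, of order at most $D$. So
$h\le D$.

Suppose that a coset $q_0+\chi(\Z_N^k)$ contains $a$ points of $S$. Then
$S_0=\{y:q_0+\chi(y)\in S\}$ has $ha$ elements. With $\mathbf e_i$ the
coordinate vectors, consider
\[
T=\Big\{(y,z)\in S_0\times\Z_N:\
y+\Big(z-\sum_jy_j\Big)\mathbf e_i\in S_0,\ i=1,\dots,k\Big\}.
\]
The point in the $i$-th condition does not depend on $y_i$, and it determines
$z$ and all $y_j$ with $j\ne i$. Hence each of the $k+1$ projections of $T$
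that forget one coordinate has at most $ha$ elements. The Loomis--Whitney
inequality \cite{LW} bounds $|T|^k$ by the product of the sizes of these
projections, so $|T|\le(ha)^{1+1/k}$.

Each pair $(q,u)$ with $q$ in the coset corresponds to $h$ points of $T$. The
number of such pairs is thus at most $h^{1/k}a^{1+1/k}\le Da|S|^{1/k}$. Now sum
over the cosets.
\end{proof}

Next we dilate the support at random, in the spirit of Nazarov's random
periodization \cite{Na}. Most points then see their near neighbors in fewer
than $k$ independent directions, and a diagonal dominance argument of Ingham's
type \cite{In} applies.

\begin{lemma}\label{lem:rank}
For every $\beta\in(0,1)$ there is $\delta>0$, independent of $N$, such that
\[
\rank\Phi_S\ge(1-\beta)|S|\qquad\text{whenever }|S|\le\delta N^k .
\]
\end{lemma}

\begin{proof}
Choose $R$ with $\sum_{|v|>R}C_0(1+|v|)^{-d-1}\le1/2$. For $q\in S$ and odd
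$u\in\Z_N$, let $\Lambda(q,u)$ be the smallest primitive subgroup containing
\[
\{v\in\Z^d:\ |v|\le R,\ q+uv\in S\}.
\]
Sum Lemma \ref{lem:count} over the independent $k$-tuples of vectors of length
at most $R$. This shows that $\rank\Lambda(q,u)\ge k$ for at most
$C_R|S|^{1+1/k}$ pairs $(q,u)$. There are $N/2$ odd residues. For one of them,
which we fix, the number of such $q$ is at most $2C_R\delta^{1/k}|S|$. This is
at most $\beta|S|$ if $\delta$ is small. Let $S'$ consist of the other points
of $S$, and let $t=u^{-1}\in\Z_N$.

For $q,q'\in S'$ put
\begin{align*}
\Psi_{qq'}&=N^{-d}\sum_{x\in V\cap G_N}
w_{\Lambda(q,u)}(x)\,e(-tq\cdot x)\,e(tq'\cdot x)\\
&=\sum_{v\in\Z^d:\ q+uv=q'}\hat w_{\Lambda(q,u)}(-v).
\end{align*}
The second line follows by extending the sum to $G_N$ and expanding the weight
in its Fourier series. Consider row $q$. The term $v=0$ contributes $1$ to the
diagonal. Any $v$ that occurs with $0<|v|\le R$ belongs to $\Lambda(q,u)$ and
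contributes nothing. The absolute values of all other terms add up to at most
$1/2$. So $\Psi$ is strictly diagonally dominant, and hence invertible.

By the first line, $\Phi_{tS'}$ is a right factor of $\Psi$, so it has rank
$|S'|$. Field automorphisms preserve rank. Therefore $\Phi_{S'}$ also has rank
$|S'|\ge(1-\beta)|S|$.
\end{proof}

Liouville's inequality for a determinant, a standard device in transcendence
theory \cite{La}, turns this into a bound on most of the singular values.

\begin{lemma}\label{lem:sv}
Let $\beta,\delta$ be as in Lemma \ref{lem:rank} and let
$1\le|S|\le\delta N^k$. If $\|\Phi_Sz\|_2\le\lambda\|z\|_2$ on a subspace of
$\IC^S$ of dimension at least $2\beta|S|$, then
\[
\lambda\ge N^{-dN/(4\beta)} .
\]
\end{lemma}

\begin{proof}
We may assume $\lambda<1$. Let $r=\rank\Phi_S$ and let $\Delta$ be a nonzero
minor of order $r$. At least $2\beta|S|$ eigenvalues of $\Phi_S^*\Phi_S$ are at
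most $\lambda^2$, and at most $\beta|S|$ of them vanish. So at least
$\beta|S|$ of the $r$ nonzero singular values are at most $\lambda$. By the
Cauchy--Binet formula $|\Delta|$ is at most the product of the nonzero singular
values. Hence
\[
|\Delta|\le N^{dr/2}\lambda^{\beta|S|}.
\]
Each conjugate of $\Delta$ is a minor of some $\Phi_{tS}$, and so has modulus
at most $N^{dr/2}$. Since $\Delta$ is a nonzero algebraic integer, the product
of its images under the $N/2$ automorphisms is a nonzero rational integer. Thus
$1\le N^{drN/4}\lambda^{\beta|S|}$. The lemma follows because $r\le|S|$.
\end{proof}

It remains to pass from most singular values to the smallest one. Fix
\[
\beta=2^{-k-2}L^{-d},
\]
take $\delta$ from Lemma \ref{lem:rank}, and decrease it so that
$\delta L^k<1$. We write $\|g\|_Z$ for the $\ell^2$ norm of $g$ on a finite set
$Z$.

\begin{lemma}\label{lem:disc}
There are numbers $1\le\gamma_N\le N^{CN}$ with the following property. Let
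$M\ge N$ be a power of two, let $g$ be a linear combination of at most
$\delta N^k$ characters of $G_M$, and let $W'$ be any translate of $W$. Then
\begin{equation}\label{disc}
\|g\|_{G_M}\le\gamma_N\|g\|_{W'\cap G_M}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $N$. If $N\le L$, then $g=0$ and we take $\gamma_N=1$. Let
$N>L$. On each coset of $G_N$ in $G_M$, the function $g$ is a translate of a
combination of at most $\delta N^k$ characters of $G_N$. Since all translates
of $W$ are allowed, it suffices to treat $M=N$ and to add up the squared
inequalities. By the observation after Lemma \ref{lem:w} we may take $W'=W$.

Write $g(x)=\sum_{q\in S}c_qe(q\cdot x)$ with $|S|\le\delta N^k$ and
$\sum|c_q|^2=1$, so that $\|g\|_{G_N}=N^{d/2}$. Put
\[
\ep=\|g\|_{W\cap G_N},\qquad \tau=\frac1{4\gamma_{N/2}N^{d/2}},\qquad
T=\{q\in S:|c_q|\ge\tau\}.
\]

\emph{Case 1: $|T|\le2^{-k}|S|$.} Let $g_1$ be the part of $g$ indexed by $T$.
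It has at most $\delta(N/2)^k$ terms, and
$\|g-g_1\|_{G_N}\le N^{d/2}/(4\gamma_{N/2})$ because $|S|\le N^d$. The
induction hypothesis gives
\[
\ep\ge\frac{\|g_1\|_{G_N}}{\gamma_{N/2}}-\|g-g_1\|_{G_N}
\ge\frac{N^{d/2}}{2\gamma_{N/2}} .
\]

\emph{Case 2: $|T|>2^{-k}|S|$.} Let $Q=[0,1/L)^d\cap G_N$, which has $(N/L)^d$
points, and set
\[
F=\big[e(q\cdot y)\big]_{q\in T,\ y\in Q},\qquad
P=\big[c_qe(q\cdot y)\big]_{q\in S,\ y\in Q}.
\]
The matrix $F^*F$ has trace $|T||Q|$, rank at most $|T|$ and norm at most
$N^d$. If $p$ of its eigenvalues are at least $|Q|/2$, then
$|T||Q|\le pN^d+|T||Q|/2$. Hence
\[
p\ge\frac{|T|}{2L^d}\ge2\beta|S| .
\]
For $a$ in the span $\mathcal E$ of the corresponding eigenvectors,
\[
\|Pa\|_2\ge\tau\|Fa\|_2\ge\tau\sqrt{|Q|/2}\,\|a\|_2 .
\]
On the other hand, the entries of $\Phi_SP$ are $g(x+y)$ with
$x\in V\cap G_N$ and $y\in Q$. Since $x+y\in W\cap G_N$, each column has norm
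at most $\ep$, and so
\[
\|\Phi_SPa\|_2\le\ep\sqrt{|Q|}\,\|a\|_2 .
\]
Lemma \ref{lem:sv}, applied to the $p$-dimensional space $P\mathcal E$, now
gives $\sqrt2\,\ep/\tau\ge N^{-dN/(4\beta)}$.

In both cases \eqref{disc} holds with
$\gamma_N=6N^{d+dN/(4\beta)}\gamma_{N/2}$. Summing the logarithms over the
powers of two up to $N$ yields $\ln\gamma_N\le CN\ln N$.
\end{proof}

We have arrived at the main result.

\begin{theorem}\label{thm:main}
Let $U\subset\T^d$ be nonempty and open, and let $1\le k\le d$.
\begin{itemize}
\item[(a)] If $U$ meets every flat of codimension less than $k$, then every
trigonometric polynomial $f$ with at most $s$ terms satisfies
\[
\|f\|_{L^2(\T^d)}\le\exp\big(Cs^{1/k}\ln2s\big)\,\|f\|_{L^2(U)} .
\]
\item[(b)] If $\overline U$ misses a flat of codimension $k$, then
$\Gamma_s\ge\exp(cs^{1/k})$ for all $s\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $N$ be the least power of two with $\delta N^k\ge s$. Then
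$N\le2(s/\delta)^{1/k}$. Apply Lemma \ref{lem:disc} with $M=N$ to
$g=f(x_0+\cdot)$ and $W'=W-x_0$. Squaring and integrating over $x_0\in\T^d$
gives $\|f\|_{L^2(\T^d)}\le\gamma_N\|f\|_{L^2(W)}$, which proves (a). Part (b)
follows from Lemma \ref{lem:low} for large $s$, and from
$\Gamma_s\ge|U|^{-1/2}>1$ for the remaining $s$.
\end{proof}

The theorem tells us at which frequencies the stability changes. Let $K_0$ be a
bounded convex open set containing the origin. Let $\mu_k$ be the infimum of
those $t>0$ for which the image of $tK_0$ meets every flat of codimension $k$.
Then $0=\mu_0\le\mu_1\le\dots\le\mu_d$. These numbers are the \emph{covering
minima} of Kannan and Lov\'asz \cite{KL} for $K_0$ and the reciprocal lattice.
For the Ewald ball, $K_0$ is the unit ball and $t=2\omega$.

\begin{corollary}\label{cor:cov}
Let $K=tK_0$. If $\mu_{k-1}<t<\mu_k$, then \eqref{law} holds. If $t>\mu_d$,
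then $\Gamma_s=1$.
\end{corollary}

\begin{proof}
The inequality $t>\mu_{k-1}$ gives \eqref{G}. For $t<t'<\mu_k$, the image of
$t'K_0\supset\overline K$ misses a flat of codimension $k$. If $t>\mu_d$, then
$U=\T^d$.
\end{proof}

The first transition needs no convexity. Define the lattice width
\[
\operatorname{wd}(K)=\min_{\br\in\cL\setminus\{0\}}\
\sup_{\bka,\bka'\in K}(\bka-\bka')\cdot\br .
\]

\begin{corollary}\label{cor:width}
Let $K$ be connected. If $\operatorname{wd}(K)<2\pi$, then
$\ln\Gamma_s\ge cs$. If $\operatorname{wd}(K)>2\pi$, then
$\ln\Gamma_s\le C\sqrt s\,\ln2s$.
\end{corollary}

\begin{proof}
The flats of codimension one are the level sets of $e(v\cdot x)$, where $v$ is
a primitive vector. As $\bka$ runs over $K$, the number
$v\cdot x=\bka\cdot Bv/2\pi$ fills an interval. In the first case this interval
has length less than $1$ for a minimizing $v$, which is necessarily primitive.
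In the second case it has length greater than $1$ for every $v\neq0$. Apply
Theorem \ref{thm:main} with $k=1$ and $k=2$, respectively.
\end{proof}

\begin{remark}
The condition $\operatorname{wd}(K)>2\pi$ is a Rayleigh criterion: the relative
phase of any two lattice sites makes a full turn over the data. This condition
on pairs already makes the problem subexponential for any number of scatterers.
A thin spherical shell has the same width as the ball it bounds. So
back-scattering in an arbitrarily narrow frequency band passes the first
transition at the same top frequency as the full band does.
\end{remark}

\begin{remark}\label{rmk:tri}
For the triangular lattice of spacing $\ell$, the reciprocal lattice has
spacing $4\pi/(\sqrt3\,\ell)$, and the Ewald disc is in the regime $k=2$ when
$\pi/2<\omega\ell<2\pi/3$. For $\omega\ell<\pi/\sqrt3$ the periodic copies of
the disc are still disjoint. The missing data then form an unbounded connected
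set, and there is no hole to be filled in from its surroundings. It is enough
that the discs block every straight line.
\end{remark}

\section{Square and cubic lattices}\label{sec:cub}

For $\cL=\ell\Z^d$ the two examples of Section \ref{sec:pt} have a simpler
geometry, and an elementary argument removes the logarithm. We recall the
one-dimensional inequality.

\begin{proposition}[\cite{Na}]\label{prop:tn}
If $p$ is a trigonometric polynomial on $\T$ with at most $n$ terms and
$I\subset\T$ has positive measure, then
$\sup_\T|p|\le(14/|I|)^{n-1}\sup_I|p|$.
\end{proposition}

Let $I=(-a,a)$ with $0<a<1/2$, and let $b=14/a$. The subset of $I$ on which
$|p|^2\le2\|p\|_{L^2(I)}^2/|I|$ has measure at least $|I|/2$. Applying the
proposition to it gives
\begin{equation}\label{tn}
\|p\|_{L^2(\T)}\le b^n\|p\|_{L^2(I)} .
\end{equation}
Let $U_j$ be the set of points of $\T^d$ with at most $j$ coordinates outside
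$I$. It is the union of $\binom dj$ \emph{slabs}, in each of which $j$
coordinates are free and the others lie in $I$.

\begin{lemma}\label{lem:slab}
For $1\le k\le d$ we have $\Gamma_s(U_{k-1})\le b^{Cs^{1/k}}$, where $C$
depends only on $d$.
\end{lemma}

\begin{proof}
We first treat $k=d$, by induction on $d$, starting from \eqref{tn}. We have
$U_{d-1}=(U'\times\T)\cup(\T^{d-1}\times I)$, where $U'$ is the set of points
of $\T^{d-1}$ with some coordinate in $I$. Write
$f=\sum_jf_j(x')e(jx_d)$ and $\ep=\|f\|_{L^2(U_{d-1})}$. Parseval's identity in
$x_d$ gives $\sum_j\|f_j\|^2_{L^2(U')}\le\ep^2$.

Let $g$ be the part of $f$ made of those $f_j$ with at most $s^{(d-1)/d}$
terms. By induction $\|g\|_{L^2(\T^d)}\le b^{Cs^{1/d}}\ep$. At most $s^{1/d}$
values of $j$ occur in $f-g$. So \eqref{tn}, applied in the variable $x_d$,
gives
\[
\|f-g\|_{L^2(\T^d)}\le b^{s^{1/d}}\|f-g\|_{L^2(\T^{d-1}\times I)}
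\le b^{s^{1/d}}\big(\ep+\|g\|_{L^2(\T^d)}\big).
\]
This proves the case $k=d$.

In general, let $k\le j\le d$. In each slab of $U_j$ apply the case just proved
to the $j$ free variables, and integrate in the others. This gives
\[
\|f\|^2_{L^2(U_j)}\le\binom dj\,b^{2Cs^{1/j}}\|f\|^2_{L^2(U_{j-1})}.
\]
Combine these inequalities for $j=k,\dots,d$, noting that $U_d=\T^d$.
\end{proof}

\begin{theorem}\label{thm:cub}
Let $\cL=\ell\Z^d$.
\begin{itemize}
\item[(a)] For the Ewald ball and $1\le k\le d$,
\[
cs^{1/k}\le\ln\Gamma_s\le Cs^{1/k}\qquad\text{if}\quad
\sqrt{k-1}<\frac{2\omega\ell}\pi<\sqrt k .
\]
If $2\omega\ell/\pi=\sqrt{k-1}$ with $k\ge2$, then \eqref{law} holds. If
$2\omega\ell/\pi\ge\sqrt d$, then $\Gamma_s=1$.
\item[(b)] For the offset scheme, $\Gamma_s=1$ if $\eta\in\Z$, and
$c\sqrt s\le\ln\Gamma_s\le C\sqrt s$ otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Represent points of $\T^d$ in $[-\frac12,\frac12]^d$, so that
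$U=\{|x|<r\}$ with $r=\omega\ell/\pi$. If $r\ge\sqrt d/2$, then $U$ has full
measure. If $r<\sqrt k/2$, then $\overline U$ misses the flat
$x_1=\dots=x_k=\frac12$, which gives the lower bounds. If $r>\sqrt{k-1}/2$,
then $U\supset U_{k-1}$ for small $a$, and Lemma \ref{lem:slab} applies.

Now let $r=\sqrt{k-1}/2$ with $k\ge2$. Put $h=1/(4ds)$ and $a^2=h/(2d)$.
Consider a slab of $U_{k-1}$. Since
$(k-1)(\frac12-h)^2+da^2\le r^2$, a point of the slab lies in $U$ unless some
free coordinate has $|x_i|\ge\frac12-h$. A trigonometric polynomial $p$ with at
most $s$ terms satisfies $\sup|p|^2\le s\|p\|_{L^2(\T)}^2$. So these
exceptional points carry at most the fraction $2hs(k-1)\le\frac12$ of the
integral of $|f|^2$ over the slab. Thus
$\|f\|_{L^2(U_{k-1})}\le C\|f\|_{L^2(U)}$, and Lemma \ref{lem:slab} applies
with $b\le C\sqrt s$.

(b) If $\eta\in\Z$, then $U$ has full measure. Otherwise the open rotated
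square contains the two closed segments $[-\frac12,\frac12]\mathbf e_i$. Hence
$U\supset U_1$ for small $a$, which gives the upper bound. The closed rotated
square lies in the disc of radius $1/\sqrt2$ and meets its boundary only at its
own corners, which differ from $(\pm\frac12,\pm\frac12)$. So $\overline U$
misses the point $(\frac12,\frac12)$, and Theorem \ref{thm:main}(b) applies.
\end{proof}

\begin{remark}
The offset does therefore matter for guarantees that cover all targets. Let
$\eta\notin\Z$, and let $\Phi$ be the sensing matrix of any $n$ shots of the
offset scheme. The matrix $n^{-1/2}\Phi$ has unit columns. By Lemma
\ref{lem:low}, on a large enough grid it shrinks some $s$-sparse vector by a
factor $Ce^{-c\sqrt s}$. The restricted isometry condition used in \cite{F}
thus fails for $s\ge s_0(\eta)$, whatever the number of shots. This is
compatible with the simulations in \cite{F}, which record success rates over
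independent trials and do not seek the worst target.
\end{remark}

\section{Random sampling}\label{sec:rand}

So far the data have been known on all of $U$. We now return to finitely many
shots. Assume \eqref{G}, and let the target be supported on the $m\ge2$ sites
$q\in\{1,\dots,m^{1/d}\}^d$, with $s\le m$. For sample points
$x_1,\dots,x_n\in U$ let $\Phi=[e(q\cdot x_l)]$. The data are
\begin{equation}\label{data}
Y=\Phi X+E,\qquad\|E\|_\infty\le\ep .
\end{equation}
We use the following special case of \cite[Theorem 1.1]{BDJR}.

\begin{proposition}[\cite{BDJR}]\label{prop:b}
There are absolute constants $c,C$ with the following property. Let
$\xi_1,\dots,\xi_{n_0}$ be independent copies of a random vector
$\xi\in\IC^D$ with entries of modulus at most $1$. Let $\sigma\ge1$ and
$n_0\ge C\sigma\ln^2(2\sigma)\ln(eD)$. Then, with probability at least
$1-2e^{-cn_0/\sigma}$,
\[
\frac1{n_0}\sum_{l}|\langle z,\xi_l\rangle|^2\ge\frac12
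\]
for all $z$ with $\|z\|_1^2\le\sigma$ and
$\mathbb E|\langle z,\xi\rangle|^2=1$.
\end{proposition}

A direct application to the target vector would require $\sigma$ of order
$s\Gamma_s^2$. We avoid this by sampling in cells and expanding $f$ afresh on
each cell.

\medskip
\noindent{\bf The sampling scheme.} Let $N$ be the least power of two with
$\delta N^k\ge2s$. Let $M$ be the least power of two with
$M\ge\max(N,m^{1/d})$, so that $M\le Cm$. Cover $W$ by a fixed finite family of
coordinate cubes of side less than $1/2$ contained in $U$. After scaling by $M$
and translating, a nonempty intersection of such a cube with $G_M$ is a box
$\prod_i\{1,\dots,b_i\}$. Assign to a point $y$ of the box the levels
\[
j_i=\big\lfloor\log_2\min(y_i,\,b_i+1-y_i)\big\rfloor,\qquad i=1,\dots,d .
\]
A \emph{cell} consists of all points of one box with given levels. There are at
most $C\ln^dm$ nonempty cells. Given $\alpha\in(0,1)$, draw from each of them
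\[
n_0=\Big\lceil C_1s\Big(\ln^2(2s)\ln m+\ln\frac1\alpha\Big)\Big\rceil
\]
independent uniform points, where $C_1$ is a sufficiently large constant. Each
point drawn lies in $U$, and so is measured by one SISO shot.

\medskip
The next proof uses a reproducing filter of small norm, an idea taken from
adaptive filtering \cite{HJNO}.

\begin{lemma}\label{lem:samp}
With probability at least $1-\alpha$, every trigonometric polynomial $f$ with
at most $2s$ terms satisfies
\[
M^{-d/2}\|f\|_{W\cap G_M}\le C\max_l|f(x_l)| .
\]
\end{lemma}

\begin{proof}
In each cell apply Proposition \ref{prop:b} with $\sigma=2\cdot8^ds$ to the
vector of all $M^d$ characters of $\Z_M^d$, evaluated at a uniform point of the
cell. By a union bound, its conclusion holds in all cells with probability at
least $1-\alpha$. Assume that this happens.

Fix a box on which $f$ does not vanish identically, and use the scaled
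coordinates. Normalize $f$ so that the largest mean of $|f|^2$ over a cell of
this box is $1$. Let this mean be attained on the cell $\cC$, with levels
$j_i$. Put
\[
Q=\prod_i\{0,\dots,2^{j_i}-1\},\qquad\cC^*=\cC+Q-Q .
\]
Every $y\in\cC^*$ satisfies $1\le\min(y_i,b_i+1-y_i)<2^{j_i+2}$ for all $i$.
These inequalities define a union of cells of the box with at most $8^d|Q|$
points in all. Hence $\|f\|^2_{\cC^*}\le8^d|Q|$.

The characters occurring in $f$ span a translation invariant space of dimension
at most $2s$. Let $\Pi$ be the orthogonal projection of $\IC^Q$ onto the
restriction of this space to $Q$. Its trace is at most $2s$, so for some
$y_0\in Q$,
\[
\sum_{y\in Q}|\Pi(y_0,y)|^2=\Pi(y_0,y_0)\le2s/|Q| .
\]
Since $\Pi$ fixes the restriction of every translate of $f$,
\[
f(x)=\sum_{y\in Q}\Pi(y_0,y)f(x+y-y_0).
\]
For $x\in\cC$ only values of $f$ on $\cC^*$ enter. On $\cC$, therefore, $f$
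agrees with the convolution on $\Z_M^d$ of two functions whose $\ell^2$ norms
are at most $(2s/|Q|)^{1/2}$ and $(8^d|Q|)^{1/2}$. By Parseval and
Cauchy--Schwarz, the coefficient vector $z$ of this convolution in the
characters of $\Z_M^d$ satisfies $\|z\|_1^2\le\sigma$.

The mean of $|f|^2$ on $\cC$ is $1$, so some sample point in $\cC$ has
$|f|^2\ge1/2$. The sum of $|f|^2$ over the box is at most $M^d$. Undoing the
normalization and adding over the finitely many boxes proves the lemma.
\end{proof}

\begin{theorem}\label{thm:samp}
Assume \eqref{G}. The scheme above uses
\[
n\le Cs\ln^dm\,\Big(\ln^2(2s)\ln m+\ln\frac1\alpha\Big)
\]
shots. With probability at least $1-\alpha$ the following holds for all $X$
with $\|X\|_0\le s$ and all data \eqref{data}. Every minimizer $\hat X$ of
$\|Z\|_0$ subject to $\|Y-\Phi Z\|_\infty\le\ep$ satisfies
\[
\|\hat X-X\|_2\le\exp\big(Cs^{1/k}\ln2s\big)\,\ep .
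\]
Conversely, suppose that $\overline U$ misses a flat of codimension $k$ and
that $m^{1/d}\ge Cs^{1/k}$. Then every reconstruction method, with any number
of shots in $K$, has worst-case error at least $c\exp(cs^{1/k})\,\ep$ over
$s$-sparse targets.
\end{theorem}

\begin{proof}
Let $f$ be the polynomial \eqref{f} of $\hat X-X$. It has at most $2s$ terms,
and $|f(x_l)|\le2\ep$ for all $l$. Since $M\ge m^{1/d}$, its frequencies are
distinct modulo $M$. Lemmas \ref{lem:disc} and \ref{lem:samp} give
\[
\|\hat X-X\|_2=M^{-d/2}\|f\|_{G_M}
\le\gamma_NM^{-d/2}\|f\|_{W\cap G_M}\le C\gamma_N\,\ep ,
\]
and $N\le Cs^{1/k}$.

For the converse, translate the target $X$ of Lemma \ref{lem:low} into the grid
and scale it so that $\sup_U|f|=\ep$. Both $X$ and $-X$ are consistent with the
data $Y=0$. Any reconstruction from these data is at distance at least
$\|X\|_2$ from one of them.
\end{proof}

\section{Conclusion and discussion}\label{sec:con}

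We have determined the power of $s$ that governs the instability of SISO
imaging when the data do not fill a reciprocal cell. Borderline cases aside, it
is one of $1,\frac12,\dots,\frac1d$, and it is selected by the flats that the
data miss. The resolution condition of \cite{F} is the last of $d$ thresholds,
which are the covering minima of the Ewald ball. Between consecutive thresholds
the optimal power is attained with nearly linearly many shots, although no
restricted isometry property is available there for large $s$.

The upper and lower bounds in \eqref{law} differ by the factor $\ln2s$, which
comes from Lemma \ref{lem:sv}. We have removed it in the cases of Theorem
\ref{thm:cub}. We do not know whether it can be removed in general, for
instance for the disjoint discs of Remark \ref{rmk:tri}. We have not estimated
the constants, and we have treated the threshold frequencies themselves only
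for square and cubic lattices.

The reconstruction in Theorem \ref{thm:samp} is combinatorial. The theorem
describes the information contained in the data, and it leaves open whether an
efficient algorithm achieves the same stability. As in \cite{F}, multiple
scattering is neglected. Finally, Galois conjugation is not available for
scatterers off the lattice, so that case will need a different argument.

\end{document}
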